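\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rp}{\mathbb{R}_{\ge 0}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}
\title[Global finite-time observers for triangular systems]{Global finite-time observers for continuous triangular systems under unboundedness observability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study time-varying systems with continuous dynamics whose state splits into blocks, the first being measured and each of the others being determined by the preceding blocks and their derivatives. We seek a continuous observer of the dimension of the system, with uniformly stable error, which becomes exact in finite time, and before any escape, from all initial data. We prove that it exists if and only if no solution escapes in finite time with bounded output. If the system is autonomous and each solution with bounded output visits a ball determined by the output bound, the observer can be made time-invariant and robust to small noise along bounded solutions. This strengthens a theorem of Boskos and Tsinias on switching observers for forward complete, locally Lipschitz triangular systems.
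\end{abstract}

\maketitle

\section{INTRODUCTION}

We give a necessary and sufficient condition for the existence of a global finite-time observer for a class of systems
\begin{equation}\label{sys}
\dot x_i=f_i(t,x),\quad i=1,\dots,m,\qquad y=x_1,
\end{equation}
where $x=(x_1,\dots,x_m)\in\R^{n_1}\times\dots\times\R^{n_m}=\R^n$ and $f=(f_1,\dots,f_m)$ is continuous on $\Rp\times\R^n$. The model case is the triangular one,
\begin{equation}\label{tri}
n_1=\dots=n_m=1,\qquad f_i=f_i(t,x_1,\dots,x_{i+1})\ \text{ strictly monotone in }x_{i+1}\quad(i<m).
\end{equation}
Boskos and Tsinias \cite{BT14}, extending \cite{BT11,BT12}, treated \eqref{tri} for locally Lipschitz, forward complete systems. They obtained an asymptotic observer when the initial state lies in a known ball, and a switching sequence of observers in general. Related results under weaker observability assumptions are in \cite{TBT}.

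Global observers without switching are known when the state is a function of successive output derivatives. Karafyllis and Kravaris \cite{KK} construct them for forward complete systems, using gains that grow with time. Astolfi and Praly \cite{AsP} use an estimator of the norm of the state, and allow finite escape times. They also show that unboundedness observability is necessary for convergence within the interval of existence; see also \cite[Section 2.6]{AnP}. These works assume at least locally Lipschitz dynamics and give asymptotic convergence. Global finite-time observers are known under power-type bounds on the increments of the nonlinearities \cite{APA,LSX}. For $f_i=x_{i+1}+\Phi_i(u,x_1,\dots,x_i)$ with merely continuous $\Phi_i$, exact estimates are provided by the sliding mode observer of \cite{BBD} and by the cascade of Bernard, Praly and Andrieu \cite{BPA}, whose dimension may reach $n(n+1)/2$. Both are discontinuous and require a bound on the trajectory.

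Our standing assumption on \eqref{sys} is the following.

\textbf{H1.} For all $t\ge0$, $x,\bar x\in\R^n$ and $i=1,\dots,m-1$, if $x_j=\bar x_j$ and $f_j(t,x)=f_j(t,\bar x)$ for all $j\le i$, then $x_{i+1}=\bar x_{i+1}$.

\noindent It holds for \eqref{tri}, and for all block triangular systems with $f_i(t,x_1,\dots,x_i,\cdot)$ injective for $i<m$.

The rest of this section fixes the terminology and states the main result, Theorem 1.1. Section 2 treats autonomous systems. There we construct an observer which becomes exact once the state has been bounded, at a single instant, by a given function of the output (Proposition 2.1), and we show when such an instant must occur (Proposition 2.2). Section 3 deduces the theorem and gives examples.

\textit{Notations and definitions:} Throughout, $|\cdot|$ is the maximum norm and $p^{(k)}$ is the $k$th coordinate of a vector $p$. A solution is \emph{maximal} if it cannot be continued to the right. Solutions need not be unique, and our statements concern all of them. We use Kamke's convergence theorem \cite[Chapter II, Theorem 3.2]{H} in the following form.

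\textbf{(K)} Let $G_k,G:\Rp\times\R^N\to\R^N$ be continuous, with $G_k\to G$ uniformly on compact sets. Let $\xi^k$ be maximal solutions of $\dot\xi=G_k(t,\xi)$ with $(\xi^k(0))_k$ bounded. Then there are a maximal solution $\xi$ of $\dot\xi=G(t,\xi)$ and a subsequence of $(\xi^k)$ which, on each compact subinterval of the domain of $\xi$, is eventually defined and converges uniformly to $\xi$.

An \emph{observer} for \eqref{sys} is a system
\begin{equation}\label{obs}
\dot z=f(t,z)+K(t,z,y),\qquad z\in\R^n,
\end{equation}
with $K$ continuous and $K(t,z,z_1)=0$. A \emph{pair} consists of a maximal solution $x:[t_0,T)\to\R^n$ of \eqref{sys}, where $T\le\infty$, and a maximal solution $z$ of \eqref{obs} driven by $y=x_1$ and started at $t_0$. The data $t_0$, $x(t_0)$, $z(t_0)$ are arbitrary, and we write $e:=x-z$. The observer is \textbf{stable} if:

\textbf{O1.} For every pair, $z$ is defined on all of $[t_0,T)$.

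\textbf{O2.} For every $\varepsilon>0$ there is $\delta>0$ such that, for every pair, $|e(t_0)|\le\delta$ implies $|e|\le\varepsilon$ on $[t_0,T)$.

\noindent The \textbf{Finite-Time Observer Design Problem (FODP)} is called solvable if some stable observer also satisfies:

\textbf{O3.} For every pair there is $t_1\in[t_0,T)$ such that $z=x$ on $[t_1,T)$.

Two further hypotheses will appear. The first is unboundedness observability \cite{MPD,AS}, which holds in particular for forward complete systems.

\textbf{H2.} Every maximal solution of \eqref{sys} with $T<\infty$ has unbounded output.

\textbf{H3.} The map $f$ does not depend on $t$, and there is a nondecreasing $\gamma:\Rp\to\Rp$ such that, for all $r\ge0$, every maximal solution with $\sup_t|y(t)|\le r$ satisfies $\inf_t|x(t)|\le\gamma(r)$.

\noindent H3 is a version of the limit property of \cite{SW96}, without the requirement $\gamma(0)=0$. It holds for output-to-state stable systems \cite{SW97} and for autonomous systems with a compact absorbing set.

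\medskip
\textit{Theorem 1.1:} Let $f$ be continuous and satisfy H1.

\noindent (i) The FODP is solvable for \eqref{sys} if and only if H2 holds.

\noindent (ii) Whether or not H2 holds, for all $R,\tau>0$ there is a stable observer with the following property. Every pair with $|x(t_0)|\le R$ or $|e(t_0)|\le R$ satisfies $z=x$ on $[t_1,T)$ for some $t_1\in[t_0,T)$ with $t_1\le t_0+\tau$. If $f$ does not depend on $t$, neither does $K$.

\noindent (iii) If H3 holds, the FODP is solved by an observer with $K$ independent of $t$ which is robust in the following sense. For every $R>0$ there is $T_R>0$ such that, for every $\varepsilon>0$, some $\delta>0$ has this property: if $w_1,w_2$ are continuous and bounded by $\delta$, and $x$ solves $\dot x=f(x)+w_1(t)$ with $|x|\le R$ on $[0,\infty)$, then every maximal solution of
\[
\dot z=f(z)+K(z,x_1+w_2(t)),\qquad |z(0)|\le R,
\]
is defined on $[0,\infty)$ and satisfies $|x(t)-z(t)|\le\varepsilon$ for all $t\ge T_R$. $\triangleleft$

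\medskip
Theorem 1.1 implies both statements of \cite[Theorem 1.1]{BT14}; see Remark 3.1. It allows vector outputs, drops the Lipschitz condition, and replaces forward completeness by a condition that is also necessary. The switching sequence becomes one $n$-dimensional equation, whose error is uniformly stable and vanishes in finite time from every initial state. Under H3 that equation is time-invariant, although no growth condition is imposed and no bound on the state is known or estimated. We do not claim that H3 is necessary in (iii), but Example 3 shows that forward completeness cannot replace it. The theorem is an existence result: $K$ is built from moduli of continuity and is not locally Lipschitz.

\section{PRELIMINARY RESULTS}

In this section the system is autonomous,
\begin{equation}\label{aut}
\dot x=f(x),\qquad y=x_1,
\end{equation}
with $f$ continuous, and initial times may be any real numbers.

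\textit{Proposition 2.1:} Let \eqref{aut} satisfy H1, let $\rho:\R^{n_1}\to\Rp$ be continuous and let $\tau>0$. There is a stable observer, with $K=(K_1,\dots,K_m)$ independent of $t$, with the following property. If a pair satisfies
\begin{equation}\label{trig}
\min\{|x(s)|,|e(s)|\}\le\rho(y(s))
\end{equation}
at some time $s$, then $z=x$ on $[t_1,T)$ for some $t_1\in[s,T)$ with $t_1\le s+\tau$. Moreover, each coordinate of $K_1(z,y)$ vanishes whenever the same coordinate of $y-z_1$ does. $\triangleleft$

\textit{Proposition 2.2:} Let $X\subset\R^n$ be a closed set which no solution of \eqref{aut} leaves in forward time. Suppose that the condition in H3 holds for the maximal solutions in $X$. Then there is a continuous $\rho:\R^{n_1}\to\Rp$ such that every maximal solution in $X$ satisfies $|x(s)|<\rho(y(s))$ at some time $s$. $\triangleleft$

The observer of Proposition 2.1 recovers each block from the correction terms of the preceding ones. This scheme comes from step-by-step sliding mode observers \cite{DU,BBD}, and the use of saturation against peaking comes from \cite{EK}. Here the corrections are continuous, and their gains depend on a level $\lambda$ computed from the current values of $z$ and $y$. They are supplied by Lemma 2.1 below, whose statement needs a notion of tolerance.

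A \emph{gauge} is a function $\alpha:[1,\infty)\times\Rp\to\Rp$, not necessarily continuous, which satisfies $\alpha(\lambda,0)=0$ and has a positive infimum on each set $\Omega_k:=[1,k]\times[1/k,k]$, $k\ge1$. The minimum of two gauges is a gauge. We shall use the following fact.

\textbf{(G)} Let $\Phi(\lambda,p)$ and $b(\lambda)$ be continuous for $\lambda\ge1$ and $p$ in a Euclidean space, and let $\alpha$ be a gauge. Then there is a gauge $\eta$ such that, for all $\lambda\ge1$ and $r\ge0$,
\[
|p|\le b(\lambda),\quad |\hat p-p|\le\eta(\lambda,r)\quad\Longrightarrow\quad|\Phi(\lambda,\hat p)-\Phi(\lambda,p)|\le\alpha(\lambda,r).
\]
Indeed, by uniform continuity on compact sets, some positive constant serves as $\eta$ for all $(\lambda,r)\in\Omega_k$. Use this constant on $\Omega_k\setminus\Omega_{k-1}$, with $\Omega_0:=\emptyset$, and put $\eta(\lambda,0):=0$.

\textit{Lemma 2.1:} Let $W:\R^{2n}\to\R^d$ and $S:\R^{2n}\to\Rp$ be continuous with $|W|\le S$. Let $M:[1,\infty)\to[1,\infty)$ be continuous and nondecreasing, and let $\alpha$ be a gauge. There are a gauge $\eta$ and a continuous map $\kappa:[1,\infty)\times\R^d\to\R^d$, with $\kappa^{(k)}(\lambda,p)=0$ whenever $p^{(k)}=0$, such that the following holds.

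Let $\lambda\ge1$, $\xi$, $p$ be Lipschitz functions and $\hat p$ a continuous function on an interval $[s,t]$. Put $v:=\kappa(\lambda,\hat p)$ and assume
\begin{subequations}\label{hyp}
\begin{gather}
|\xi|\le\lambda,\qquad |p|\le2\lambda,\qquad|\hat p-p|\le\eta(\lambda,S(\xi))\qquad\text{everywhere},\\
\dot p=W(\xi)-v,\qquad\max\{|\dot\lambda|,|\dot\xi|\}\le M(\lambda)+|v|\qquad\text{a.e.}
\end{gather}
\end{subequations}
Then:

\noindent (a) $\frac{d}{dt}|p|\le2S(\xi)$ a.e.

\noindent (b) If $\int_s^tM(\lambda(\sigma))\,d\sigma\ge1$, then $\max\{|p|,|W(\xi)-v|\}\le\alpha(\lambda,S(\xi))$ at time $t$. $\triangleleft$

\medskip
\textit{Proof of Lemma 2.1:}

\noindent\textbf{Construction of $\kappa$ and $\eta$:} Take a continuous nondecreasing function $B$ with
\[
B(\lambda)\ge80\lambda^2M(\lambda),\qquad B(\lambda)\ge4\max_{|\xi|\le\lambda}S(\xi).
\]
Put $u:=W(\xi)/B(\lambda)$ and $\nu:=S(\xi)/B(\lambda)$, so that $|u|\le\nu\le\frac14$ when $|\xi|\le\lambda$. For integers $\ell\ge1$ let
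\[
J_\ell:=[\max\{1,\ell-1\},\ell+2],\qquad L_\ell:=2B(\ell+2).
\]
For integers $j\ge0$ choose $\delta_{\ell j}\in(0,2^{-j-4}]$ such that
\begin{equation}\label{delta}
4B(\lambda)\delta_{\ell j}\le\alpha(\lambda,B(\lambda)r)\qquad\text{for }\lambda\in J_\ell,\quad 2^{-j-3}\le r\le2^{-j-2}.
\end{equation}
Next choose $h_{\ell j}\in(0,1/L_\ell]$ with $h_{\ell,j+1}\le h_{\ell j}/2$. Take them so small that $u$ and $\nu$ change by at most $\delta_{\ell j}$ between any two points of the compact set $\{(\lambda,\xi):\lambda\in J_\ell,\ |\xi|\le\lambda\}$ at distance at most $L_\ell h_{\ell j}$. Put $c_{\ell j}:=\delta_{\ell j}h_{\ell j}/8$.

Let $\psi$ be an odd increasing homeomorphism of $\R$ with $\psi(1)=1$ and $\psi(2^{-j})\le c_{\ell j}$ for $1\le\ell\le j$. Let $a$ be a positive $C^1$ function on $[1,\infty)$ with $a+|a'|\le\frac18$, and with $a+|a'|\le c_{\ell j}$ on $J_\ell$ for $0\le j<\ell$. Both exist, since only finitely many conditions concern each $j$ in the first case and each bounded interval in the second. For instance, $a(\lambda)=\int_\lambda^\infty a_0(r)\exp(-r)\,dr$ satisfies $a+|a'|\le a_0$ whenever $a_0$ is continuous, positive and nonincreasing. Together, the two choices give
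\begin{equation}\label{small}
(a(\lambda)+|a'(\lambda)|)\,\psi(2^{-j})\le c_{\ell j}\qquad\text{for all }\ell\ge1,\ j\ge0,\ \lambda\in J_\ell.
\end{equation}
With $\psi^{-1}$ acting coordinatewise, define
\[
Q(\lambda,p):=\psi^{-1}(p/a(\lambda)),\qquad\kappa(\lambda,p):=B(\lambda)Q(\lambda,p).
\]

Let $\omega(\lambda,r)$ be the least of $r/B(\lambda)$ and of those $\delta_{\ell j}$ for which $\lambda\in J_\ell$ and $r/B(\lambda)\le2^{-j}$. Only finitely many $(\ell,j)$ occur on each $\Omega_k$, so $\omega$ is a gauge. Let $\eta$ be given by (G) for $\Phi=Q$, $b(\lambda)=2\lambda$ and the gauge $\omega$.

Now consider functions satisfying \eqref{hyp}, and put $q:=Q(\lambda,p)$ and $\hat q:=Q(\lambda,\hat p)$. Then
\begin{gather}
\dot p=B(\lambda)(u-\hat q),\qquad|\hat q-q|\le\nu\le\tfrac14,\label{norm}\\
|\hat q-q|\le\delta_{\ell j}\qquad\text{whenever }\lambda\in J_\ell\text{ and }\nu\le2^{-j}.\label{fine}
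\end{gather}

\noindent\textbf{Proof of (a):} At almost every time with $p\ne0$ we have $\frac d{dt}|p|=\sgn(p^{(k)})\dot p^{(k)}$, where $k$ is an index with $|p^{(k)}|=|p|$. For this index $\sgn(p^{(k)})q^{(k)}=|q|$. Hence \eqref{norm} gives
\begin{equation}\label{dp}
\tfrac d{dt}|p|\le B(\lambda)(2\nu-|q|)\le2S(\xi).
\end{equation}
At almost every time with $p=0$ the derivative of $|p|$ is zero. This proves (a).

\noindent\textbf{Proof of (b), Step 1:} We first bound $q$. The function $D:=|p|-a(\lambda)$ is positive exactly when $|q|>1$. At almost all such times,
\[
\tfrac d{dt}|p|\le-\tfrac12B|q|,\qquad|\dot\lambda|\le M+B(|q|+\tfrac14)\le2B|q|,
\]
by \eqref{dp}, \eqref{hyp} and \eqref{norm}. Since $|a'|\le\frac18$ and $1+D^2\le5\lambda^2$ there, we get
\[
\dot D\le-\tfrac14B\le-4M(1+D^2).
\]
So if $D(\sigma)>0$, then $D>0$ on $[s,\sigma]$, and integration of $\frac d{dt}\arctan D$ yields $4\int_s^\sigma M<\pi/2$. Define $s_*$ by $\int_s^{s_*}M=\frac12$. It follows that
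\begin{equation}\label{coarse}
|q|\le1\ \text{ on }[s_*,t],\qquad\max\{|\dot\lambda|,|\dot\xi|\}\le2B(\lambda)\ \text{ a.e. on }[s_*,t].
\end{equation}

\noindent\textbf{Step 2:} We pass to short intervals ending at $t$. Fix $\ell:=\lfloor\lambda(t)\rfloor$ and omit the index $\ell$ from $\delta_{\ell j}$, $h_{\ell j}$, $c_{\ell j}$. Put $I_j:=[t-h_j,t]$. On $[s_*,t]$ we have $|\dot\lambda|\le L_\ell$ as long as $\lambda\le\ell+2$. Since $L_\ell h_0\le1$, the function $\lambda$ stays in $J_\ell$ on $I_0\cap[s_*,t]$. The integral of $M$ over this set is at most $M(\ell+2)/L_\ell<\frac12$, whereas $\int_{s_*}^tM\ge\frac12$. Hence $I_0\subset[s_*,t]$. By \eqref{coarse} and the choice of $h_j$,
\begin{equation}\label{osc}
|u-u(t)|\le\delta_j,\qquad|\nu-\nu(t)|\le\delta_j\qquad\text{on }I_j.
\end{equation}

\noindent\textbf{Step 3:} We show by induction that, for every $j\ge0$ with $\nu(t)\le2^{-j-2}$,
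\begin{equation}\label{ind}
|q|\le2^{-j}\ \text{ on }I_j,\qquad|q-u(t)|\le3\delta_j\ \text{ on }[t-h_j/2,t].
\end{equation}
The first inequality holds for $j=0$ by \eqref{coarse}. The second inequality for $j$ implies the first for $j+1$, because $|u(t)|+3\delta_j\le2^{-j-1}$ and $h_{j+1}\le h_j/2$. It remains to derive the second from the first for the same $j$.

By \eqref{osc} we have $\nu\le2^{-j}$ on $I_j$, so $|\hat q-q|\le\delta_j$ there by \eqref{fine}. Fix a coordinate $k$ and put
\[
b:=u^{(k)}(t)+3\delta_j,\qquad\Delta:=p^{(k)}-a(\lambda)\psi(b).
\]
Both $|b|$ and $|q|$ are at most $2^{-j}$, so \eqref{small} gives $\Delta\le2c_j=\delta_jh_j/4$ on $I_j$. Where $\Delta>0$ we have $q^{(k)}>b$, and therefore $u^{(k)}-\hat q^{(k)}\le-\delta_j$. At almost all such times \eqref{norm} and \eqref{small} give
\[
\dot\Delta\le-B\delta_j+c_jL_\ell\le-\delta_j/2 .
\]
Thus $\Delta\le0$, that is $q^{(k)}\le u^{(k)}(t)+3\delta_j$, on $[t-h_j/2,t]$. The lower bound is symmetric, and \eqref{ind} follows.

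\noindent\textbf{Step 4:} If $\nu(t)=0$, then \eqref{ind} holds for all $j$, so $q(t)=0$. Hence $p$, $v$ and $W(\xi)$ vanish at $t$, by \eqref{norm}. Otherwise choose $j\ge0$ with $2^{-j-3}<\nu(t)\le2^{-j-2}$. At time $t$, \eqref{ind}, \eqref{small} and \eqref{fine} give
\[
|p|\le c_j\le\delta_j,\qquad|W(\xi)-v|=B|u-\hat q|\le4B\delta_j .
\]
By \eqref{delta}, both quantities are at most $\alpha(\lambda,B\nu)=\alpha(\lambda,S(\xi))$. $\Box$

\medskip
\textit{Proof of Proposition 2.1:} We may assume $\rho\ge1$ and $\tau\le1$.

\noindent\textbf{Construction of the observer:} For $i<m$ consider the map
\[
(\lambda,x)\mapsto(\lambda,x_1,\dots,x_i,f_1(x),\dots,f_i(x))
\]
on the set $\{\lambda\ge1,\ |x|\le\lambda\}$. It is continuous and proper, so it is a quotient map onto a closed set. By H1, $x_{i+1}$ is constant on its fibres and is therefore a continuous function on the image. Extend this function by Tietze's theorem and truncate each coordinate to $[-\lambda,\lambda]$. We obtain a continuous map $E_i$, defined for $\lambda\ge1$ and all values of its other arguments, with
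\begin{equation}\label{E}
|E_i(\lambda,\cdot)|\le\lambda,\qquad E_i(\lambda,x_1,\dots,x_i,f_1(x),\dots,f_i(x))=x_{i+1}\ \text{ if }|x|\le\lambda.
\end{equation}

Take a nondecreasing $C^1$ function $g$ on $\Rp$ with
\begin{equation}\label{g}
g(r)\ge r+2+\max_{|y|\le r+1}\rho(y),
\end{equation}
and define
\begin{gather*}
g^*(\lambda):=\max_{[0,\lambda]}g',\qquad F(\lambda):=\lambda+\max_{|x|\le\lambda}|f(x)|,\\
W_i(x,z):=f_i(x)-f_i(z),\qquad S(x,z):=\max\{|x-z|,|f(x)-f(z)|\}.
\end{gather*}
Note that $S\le2F(\lambda)$ when $|x|,|z|\le\lambda$.

We choose gauges $\alpha_i,\eta_i$ and maps $\kappa_i$ for $i=m,m-1,\dots,1$. By (G), applied to $x\mapsto(x,f(x))$, there is a gauge $\alpha_m$ with $\alpha_m(\lambda,r)\le r/2$ and
\begin{equation}\label{last}
|x|\le\lambda,\quad|x-z|\le\alpha_m(\lambda,r)\quad\Longrightarrow\quad S(x,z)\le r/2.
\end{equation}
Suppose that $\alpha_i$ and all $\kappa_j$ with $j>i$ have been chosen. Put
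\begin{gather*}
V_i(\lambda):=\max\{|\kappa_j(\mu,p)|:j>i,\ 1\le\mu\le\lambda,\ |p|\le2\lambda\}\qquad(V_m:=0),\\
N_i:=(4+g^*)F+V_i,\qquad M_i(\lambda):=m\lambda N_i(\lambda)/\tau.
\end{gather*}
These functions are continuous and nondecreasing, and $1\le N_i\le M_i$. Let $\kappa_i$ and $\eta_i$ be given by Lemma 2.1 for $W_i$, $S$, $M_i$, $\alpha_i$. If $i>1$, use (G) to choose a gauge $\alpha_{i-1}\le\alpha_i$ such that
\begin{equation}\label{link}
|P|\le F(\lambda),\ \ |\hat P-P|\le\alpha_{i-1}(\lambda,r)\ \Longrightarrow\ |E_{i-1}(\lambda,\hat P)-E_{i-1}(\lambda,P)|\le\eta_i(\lambda,r).
\end{equation}

The map $K(z,y)$ is now defined recursively by
\begin{equation}\label{K}
\begin{gathered}
\lambda:=|z|+g(|y|),\qquad\hat x_1:=y,\qquad K_i:=\kappa_i(\lambda,\hat x_i-z_i),\\
\hat x_{i+1}:=E_i\big(\lambda,z_1,\dots,z_i,f_1(z)+K_1,\dots,f_i(z)+K_i\big).
\end{gathered}
\end{equation}
It is continuous, and $K_1$ has the last property stated in the proposition. If $y=z_1$, then \eqref{E} gives successively $\hat x_i=z_i$ and $K_i=0$ for all $i$. So \eqref{K} defines an observer. Along a pair we regard $\lambda$, $S$, $\hat x_i$ and $K_i$ as functions of time.

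\noindent\textbf{Claim 1:} Suppose that $x$ and $z$ are defined on $[s,t]$ and that $|x|\le\lambda$ there. Then there is $s'\in[s,t]$ with $s'\le s+\tau$ such that $e=0$ on the possibly empty interval $(s',t]$ and
\begin{equation}\label{over}
|x(\sigma)-x(s)|\le1/\mu,\qquad|e(\sigma)|\le|e(s)|+1/\mu\qquad\text{for }\sigma\in[s,s'],
\end{equation}
where $\mu:=\min_{[s,s']}\lambda\ge1$.

\noindent\textbf{Proof of Claim 1:} We have $\dot e_i=W_i-K_i$. Let $A_i$ denote the inequality
\[
\max\{|e_i|,|W_i-K_i|\}\le\alpha_i(\lambda,S).
\]
Suppose that $A_1,\dots,A_{i-1}$ hold on a compact subinterval $I$ of $[s,t]$. Since $\alpha_1\le\dots\le\alpha_m$, relations \eqref{E} and \eqref{link} give $|\hat x_i-x_i|\le\eta_i(\lambda,S)$ on $I$; for $i=1$ this is trivial. For $j<i$ we have $|\dot e_j|\le S/2\le F$ and $|K_j|\le3S/2\le3F$. For $j>i$ we have $|\hat x_j-z_j|\le2\lambda$, hence $|K_j|\le V_i$ and $|\dot e_j|\le2F+V_i$. Consequently, a.e. on $I$,
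\[
|\dot x|\le F,\qquad|\dot z|\le4F+V_i+|K_i|,\qquad|\dot\lambda|\le|\dot z|+g^*F\le N_i+|K_i|.
\]
Thus \eqref{hyp} holds on $I$ with $\xi=(x,z)$, $p=e_i$, $\hat p=\hat x_i-z_i$ and $v=K_i$. Lemma 2.1(a) gives $\frac d{dt}|e_i|\le4F$, and so
\begin{equation}\label{speed}
\max\{1,|\dot x|,\tfrac d{dt}|e|\}\le N_i(\lambda)\qquad\text{a.e. on }I.
\end{equation}

Put $s_0:=s$, let $s_i$ be the largest time in $[s_{i-1},t]$ with $\int_{s_{i-1}}^{s_i}M_i\le1$, and put $s':=s_m$. If $s_i<t$, this integral equals $1$. By induction on $i$, Lemma 2.1(b), applied on $[s_{i-1},\sigma]$, shows that $A_1,\dots,A_i$ hold at every $\sigma\in[s_i,t]$ whenever $s_i<t$. In particular \eqref{speed} holds on every nondegenerate interval $[s_{i-1},s_i]$. Since $\int_{s_{i-1}}^{s_i}N_i\le\tau/(m\mu)$, summation over $i$ gives $s'\le s+\tau$ and \eqref{over}. Finally, if $s'<t$, then $|e|\le\alpha_m(\lambda,S)$ on $[s',t]$. By \eqref{last} this gives $S\le S/2$, so $e=0$ there. Claim 1 is proved.

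\noindent\textbf{Proof of O1:} If $z$ ceased to exist at a time $\bar t<T$, then $|z|\to\infty$ as $t\to\bar t$, while $x$ remains bounded. So $|x|\le\lambda$ on some interval $[s,\bar t)$. Claim 1 gives $|e|\le|e(s)|+1$ on this interval, a contradiction.

\noindent\textbf{Claim 2:} If \eqref{trig} holds at $s$, then $|x|<\lambda$ on $[s,T)$.

\noindent\textbf{Proof of Claim 2:} At time $s$ we have $|x|\le|z|+\rho(y)<\lambda$. Suppose that $t$ is the first later time with $|x(t)|=\lambda(t)$, and apply Claim 1 on $[s,t]$. If $s'<t$, then $|x(t)|=|z(t)|<\lambda(t)$. If $s'=t$, then \eqref{trig} and \eqref{over} give
\[
|x(t)|\le|z(t)|+\rho(y(s))+1,\qquad|y(s)|\le|y(t)|+1,
\]
so $|x(t)|<\lambda(t)$ by \eqref{g}. Both cases contradict the choice of $t$.

\noindent\textbf{Claim 3:} If $e(s)=0$, then $e=0$ on $[s,T)$.

\noindent\textbf{Proof of Claim 3:} Before time $s$, replace both $x$ and $z$ by one solution of \eqref{aut} which ends at $x(s)$ and cannot be continued to the left. Since $K(z,z_1)=0$, we still have solutions of the system and of the observer. This past solution either exists for all earlier times or is unbounded. So there is $\sigma<s$ with $s-\sigma>1$ or $|x(s)-x(\sigma)|>1$. By Claim 2, $|x|<\lambda$ on $[\sigma,T)$. Apply Claim 1 on $[\sigma,t]$ for any $t\in[s,T)$. The choice of $\sigma$ forces $s'<s$, so $e(t)=0$.

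\noindent\textbf{Proof of finite-time convergence:} Let \eqref{trig} hold at $s$. Since $x$ is maximal, there is $t\in(s,T)$ with $t-s>1$ or $|x(t)-x(s)|>1$. By Claim 2, Claim 1 applies on $[s,t]$, and the choice of $t$ forces $s'<t$. Hence $e(s')=0$ by continuity. By Claim 3 we may take $t_1:=s'$.

\noindent\textbf{Proof of O2:} Suppose that O2 fails. After time shifts, there are $\varepsilon>0$, pairs $(x^k,z^k)$ and times $t_k\ge0$ with $e^k(0)\to0$ and $|e^k(t_k)|>\varepsilon$. We may assume $|e^k(0)|\le\min\{1,\varepsilon/2\}$. Since $\rho\ge1$, Claims 2 and 1 apply on $[0,t_k]$, and necessarily $s'=t_k$. Hence $t_k\le1$, and \eqref{over} gives $\mu\le2/\varepsilon$. As $|x^k|\le\mu$ at some time of $[0,t_k]$, \eqref{over} also gives $|x^k|\le2/\varepsilon+2$ and $|e^k|\le2$ on $[0,t_k]$. The functions $(x^k,z^k)$ are therefore uniformly bounded and uniformly Lipschitz on these intervals. By the Arzel\`a--Ascoli theorem, a subsequence converges to a solution of the system and the observer on an interval $[0,t_\infty]$, with $e(0)=0$ and $|e(t_\infty)|\ge\varepsilon$. This contradicts Claim 3. $\Box$

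\medskip
\textit{Proof of Proposition 2.2:} We may assume $\gamma(r)\ge r$. Let $C(r)$ be the supremum of $|x(t)|$ over all solutions $x:[s,t]\to X$ with $|x(s)|\le\gamma(r)+1$ and $|y|\le r$ on $[s,t]$, where $\sup\emptyset:=0$. The function $C$ is nondecreasing.

We show that $C(r)<\infty$; bounds of this kind for locally Lipschitz systems appear in \cite{SW96,AS}. Otherwise take such solutions $x^k$ whose final values tend to infinity. Restart each at the last time when $|x^k|=\gamma(r)+1$, and shift that time to $0$. Then
\[
|x^k|\ge\gamma(r)+1\ \text{ and }\ |y^k|\le r\ \text{ on }[0,t_k],\qquad|x^k(t_k)|\to\infty.
\]
Extend them to maximal solutions, and let $x:[0,T)\to X$ be a limit given by (K). For each $t<T$ the subsequence is eventually uniformly bounded on $[0,t]$, so eventually $t_k>t$. Hence $|x|\ge\gamma(r)+1$ and $|y|\le r$ on $[0,T)$, contrary to the hypothesis.

Choose a continuous $\rho$ with $\rho(y)>C(|y|+1)$, and let $x:[t_0,T)\to X$ be maximal. We distinguish two cases.

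\noindent\textbf{Case 1:} $y$ is unbounded. Take $r>|x(t_0)|$, and let $s$ be the first time with $|y(s)|=r$. Then $|x(s)|\le C(r)<\rho(y(s))$.

\noindent\textbf{Case 2:} $y$ is bounded. Put $r:=\limsup_{t\to T}|y(t)|+\frac12$. On some final interval $|y|\le r$, and by hypothesis this interval contains a time $\sigma$ with $|x(\sigma)|\le\gamma(r)+1$. Choose $s\in[\sigma,T)$ with $|y(s)|\ge r-1$. Then $|x(s)|\le C(r)\le C(|y(s)|+1)<\rho(y(s))$. $\Box$

\section{PROOF OF THEOREM 1.1}

We transfer Proposition 2.1 to time-varying systems by treating time as a measured coordinate. Each statement of the theorem then corresponds to a choice of $\rho$.

\textit{Proof of Theorem 1.1:} With $\theta_+:=\max\{\theta,0\}$, consider the autonomous system
\begin{equation}\label{ext}
\dot\theta=1,\qquad\dot x=f(\theta_+,x),
\end{equation}
whose first block and output are $(\theta,x_1)$. It satisfies H1. Given $\tau>0$ and a continuous $\rho:\Rp\times\R^{n_1}\to\Rp$, apply Proposition 2.1 to \eqref{ext} with the function $|\theta|+\rho(\theta_+,y)$, and call the resulting map $\tilde K$. The $\theta$-coordinate of $\tilde K((t,z),(t,y))$ is zero. Let $K(t,z,y)$ consist of its other coordinates.

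If $(x,z)$ is a pair for \eqref{sys} and \eqref{obs}, then $(t,x(t))$ and $(t,z(t))$ form a pair for \eqref{ext} and its observer, with error $(0,e(t))$. Hence \eqref{obs} is a stable observer with the following property.

\textbf{S.} If $\min\{|x(s)|,|e(s)|\}\le\rho(s,y(s))$ at some time $s$, then $z=x$ on $[t_1,T)$ for some $t_1\in[s,T)$ with $t_1\le s+\tau$.

\noindent When $f$ and $\rho$ do not depend on $t$, we apply Proposition 2.1 directly and obtain S with a time-invariant $K$.

\noindent\textbf{Proof of (i):} Assume H2 and let $X:=\{\theta\ge0\}$. Up to a time shift, the maximal solutions of \eqref{ext} in $X$ are the maps $(t,x(t))$ with $x$ a maximal solution of \eqref{sys}. Their outputs $(t,y(t))$ are unbounded, trivially if $T=\infty$ and by H2 otherwise. So the hypothesis of Proposition 2.2 holds vacuously. We obtain a continuous $\rho$ such that every maximal solution of \eqref{sys} satisfies $|x(s)|<\rho(s,y(s))$ at some time $s$. For this $\rho$, Property S gives O3.

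The converse is the necessity result of \cite{AsP}, and we include a proof for the present setting. Let $x$ be a maximal solution with $T<\infty$ and $|y|\le r$, and consider any observer \eqref{obs}. Let $c>0$ bound $|f(t,z)+K(t,z,y)|$ for $t\le T$, $|z|\le1$, $|y|\le r$. Start the observer from $z(s)=0$ at a time $s\in[t_0,T)$ with $T-s<1/c$. Then $|z|\le1$ on $[s,T)$, whereas $|x(t)|\to\infty$ as $t\to T$. So O3 fails.

\noindent\textbf{Proof of (ii):} Apply Property S with $\rho\equiv R$ and $s=t_0$.

\noindent\textbf{Proof of (iii):} Take $\rho$ from Proposition 2.2 with $X=\R^n$, and $K$ from Proposition 2.1 with $\tau=1$. This time-invariant observer solves the FODP.

Fix $R>0$. There is $T_R\ge1$ such that every solution of \eqref{aut} with $|x|\le R$ on $[0,T_R]$ satisfies $|x(s)|\le\rho(y(s))$ for some $s\in[0,T_R-1]$. Otherwise (K) would produce a maximal solution with $|x|\ge\rho(y)$ at all times, contrary to Proposition 2.2.

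Let $0<\varepsilon\le1$, and consider perturbed solutions as in (iii), but with the weaker restriction $|z(0)|\le R+1$. We claim that, if $\delta$ is small enough, then
\begin{equation}\label{rob}
z\text{ is defined on }[0,2T_R]\qquad\text{and}\qquad|x-z|\le\varepsilon\text{ on }[T_R,2T_R].
\end{equation}
If not, take counterexamples with $\delta\to0$ and apply (K) to the joint equations for $(x,z)$. The limit is a maximal solution of the unperturbed joint equations with $|x|\le R$. By O1 it is defined on $[0,\infty)$. By the choice of $T_R$ and Proposition 2.1, it satisfies $z=x$ on $[T_R,\infty)$. Uniform convergence on $[0,2T_R]$ now gives a contradiction.

Since \eqref{rob} implies $|z(T_R)|\le R+1$, it can be applied again from the initial times $T_R,2T_R,\dots$ This proves (iii). $\Box$

\medskip
\textit{Remark 3.1:} Under the hypotheses of \cite[Theorem 1.1]{BT14}, statement (i) solves the observer design problem of that paper with respect to all of $\R^n$, and hence with respect to every ball. The switching formulation follows as well. Let $\beta$ be the function bounding the solutions in \cite{BT14}, and use Property S with $\tau=1$ and a continuous $\rho(t)\ge\beta(t,t)$. Every solution satisfies $|x(t)|\le\rho(t)$ for all large $t$. If copies of the observer are started at the times $t_0,t_0+1,\dots$, all but finitely many of them are therefore exact from one time unit after their start.

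\medskip
\textit{Example 1:} Let $m=n=2$, and suppose that $f_1(t,y,\cdot)$ is a bijection of $\R$ for all $t,y$. Given $\tau>0$, continuity and monotonicity provide a continuous $\rho(t,y)\ge|y|$ such that
\[
|x_2|>\rho(t,y)\quad\Longrightarrow\quad|f_1(t,y,x_2)|>\pi(1+y^2)/\tau.
\]
No solution satisfies $|x|>\rho(t,y)$ on an interval of length $\tau$, because $\arctan y$ would change by more than $\pi$ there. By Property S, there is a stable observer with $z(t)=x(t)$ for $t_0+2\tau\le t<T$, whatever the initial states and the continuous function $f_2$ for which it is designed. It is time-invariant if $f$ is. In particular, the system
\[
\dot x_1=x_1-x_1^3+x_1^2x_2+\tfrac32x_1x_2^2+x_2^3,\qquad\dot x_2=-x_1^3-x_1x_2^2+x_2-x_2^3,\qquad y=x_1,
\]
for which \cite{BT14} obtains a switching observer, has a continuous time-invariant observer of dimension two that is globally exact after any prescribed time.

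\medskip
\textit{Example 2:} The system
\[
\dot x_1=x_1^2+x_2^3,\qquad\dot x_2=x_2^{1/3}-x_2+\arctan x_3,\qquad\dot x_3=x_1x_2^2-x_3,\qquad y=x_1
\]
satisfies H1. It is not locally Lipschitz, and the solutions with $x_2=x_3=0$ and $x_1>0$ escape in finite time. A maximal solution with $|y|\le r$ is bounded, and eventually satisfies $|x_2|\le4$ and $|x_3|\le16r+1$. So H3 holds, and Theorem 1.1(iii) gives a global time-invariant finite-time observer of dimension three.

\medskip
\textit{Example 3:} The system
\[
\dot x_1=x_2,\qquad\dot x_2=x_3,\qquad\dot x_3=-x_2^5,\qquad y=x_1
\]
conserves $3x_3^2+x_2^6$ and is forward complete, so Theorem 1.1(i) applies. We show that no time-invariant equation $\dot z=G(z,y)$ on $\R^3$, with $G$ continuous, has $z$ defined for all future times and $z-x\to0$ for all pairs.

Let $\phi$ be a nonzero solution of $\ddot\phi=-\phi^5$. It is periodic and changes sign under a shift by half a period, so it has a bounded primitive $Y$. For every integer $k\ge1$,
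\[
x^k(t):=\big(k^{-1}Y(k^2t),\ k\phi(k^2t),\ k^3\dot\phi(k^2t)\big)
\]
is a solution, and $\sup_t|y^k(t)|\to0$ while $\inf_t|x^k(t)|\to\infty$. Suppose that $G$ exists, and let $z^k$ be driven by $y^k$ from $z^k(0)=0$. For large $k$ there is a last time $t_k$ with $|z^k(t_k)|=1$, after which $|z^k|>1$. By (K), a subsequence of $z^k(t_k+\cdot)$ converges to a maximal solution of $\dot z=G(z,0)$ with $|z|\ge1$. This solution does not converge to $x\equiv0$, a contradiction.

Finally, $y^k$ is also the output of the zero solution corrupted by arbitrarily small noise. Hence no globally convergent observer for this system, even a time-varying one, has the robustness property in (iii).

\end{document}
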